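# Learning Arbitrary Unions of Affine Modules in Fixed Dimension with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine module is a coset of a subgroup of $\mathbb Z^d$. For every fixed $d$, we give a randomized algorithm that exactly learns any union of $k$ affine modules from equivalence and membership queries in time $\exp(O((k\log^3k)^{1/4}))\cdot\mathrm{poly}(\ell)$, where $\ell$ is the binary size of the largest counterexample. The modules need not intersect. The hypotheses are unions of affine modules, possibly more than $k$ of them. We also prove, without complexity assumptions, that every learner with such hypotheses needs time $\exp(\Omega((k\log k)^{1/4}))$, even in one dimension and with subset queries. The exponent $1/4$ is therefore optimal in this model. The same lower bound holds for unions of subgroups of $\mathbb Z^2$, where the origin is a known common element.

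## Introduction

In Angluin's model of exact learning [3], an algorithm identifies a hidden set by questioning a teacher. It may ask whether a point belongs to the set, or propose a hypothesis and receive a counterexample. For sets of integer vectors, the difficulty depends on how numbers are written, since a congruence with a short binary description can have an exponentially large modulus.

Semilinear sets written in unary were studied by Takada [19], Abe [1], and Kopczyński and To [15]. In binary, Helmbold, Sloan and Warmuth [13] learn a single lattice in polynomial time, and Markgraf, Stan and Lin [16] learn unions of hypercubes in fixed dimension. Abe [1] showed that unions of modules in binary are as hard to PAC learn as DNF formulas. Recently, González, Hermo and Lin [10] gave a polynomial-time algorithm, with equivalence and subset queries, for unions of one-dimensional affine modules that have a common element. They asked what happens without the common element and in higher dimensions.

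We answer both questions for fixed dimension and for hypotheses that are unions of modules. In this model, the time needed by a randomized learner for an arbitrary union of $k$ affine modules is
$$2^{\widetilde\Theta(k^{1/4})}$$
up to a polynomial in the binary size of the counterexamples. The upper bound (Theorem 11) uses only equivalence and membership queries. It is polynomial for targets of size $s$ with $O(\log^4s/(\log\log s)^3)$ modules. The lower bound (Theorem 14) also allows subset queries, and it holds for intersecting modules as soon as $d=2$ (Theorem 15). We know of no published algorithm for arbitrary unions with running time $f(k)\cdot\mathrm{poly}(s,\ell)$, even for $d=1$.

The exponent has a simple explanation. Covering all residues modulo a prime $p$ takes $p$ modules, so $k$ modules can pay for about $m=\sqrt{k/\log k}$ primes. These behave like the variables of a DNF formula. Hellerstein, Kletenik, Sellie and Servedio [11] showed that polynomial-size DNF in $m$ variables takes time $2^{\widetilde\Theta(\sqrt m)}$ to learn with DNF hypotheses and equivalence queries alone. Turning this picture into a proof meets several obstacles. The periods are unknown and unfactored, the relevant primes vary from one module to another, and a single prime can carry exponentially many subgroups. The lower bound must also withstand membership and subset queries.

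The closest algorithms are those for $k$-term DNF by Blum and Rudich [5] and by Alman, Nadimpalli, Patel and Servedio [2], whose dependence on $k$ is $2^{O(k)}$ and $2^{\widetilde O(\sqrt k)}$, respectively. Our envelopes adapt their idea of finding most of a term by a random walk. Moving a positive point towards generic values comes from Bshouty's monotone theory [6]. Section 2.3 uses the random choice of scale from selective prediction [8, 17] and two-point sampling [7]. The lower bound uses the Chinese remainder encoding of Boolean formulas [18, 1] and an adversary in the style of [4, 12].

**Paper organization.** Section 1 fixes the model and shows how to pass to a finite group with only small prime factors. Section 2 develops three tools for that group. Section 3 gives the learning algorithm, first for the finite group and then for $\mathbb Z^d$. Section 4 proves the lower bounds.

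## 1 Preliminaries

The dimension $d\ge1$ is fixed. All constants, including the degrees of polynomials, may depend on $d$. We write $\log$ for the binary logarithm.

### 1.1 Learning framework

The target $U\subseteq\mathbb Z^d$ is a finite union of modules. A *hypothesis* is an explicit list of modules, each given by a point and generators in binary, and it stands for their union. There are three kinds of queries.

- An *equivalence* query on a hypothesis is answered by "yes" if it equals $U$, and otherwise by a point of the symmetric difference. This counterexample is *positive* if it lies in $U$ and *negative* otherwise.
- A *membership* query asks whether a point lies in $U$.
- A *subset* query asks whether a union of modules is contained in $U$.

The learner succeeds when an equivalence query is answered by "yes", so it never returns a wrong result. The teacher may choose counterexamples adaptively, but does not know future coin tosses. We write $\ell\geq1$ for the size of the largest counterexample received so far. Time bounds in terms of $\ell$ apply at every moment of a run, and they include the time to write the hypotheses.

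### 1.2 Affine modules

A *module* in an abelian group is a coset $a+H$ of a subgroup $H$, called its *period group*. We write $\langle W\rangle$ for the subgroup generated by $W$, and $\mathrm{hull}(X)$ for the smallest module containing a non-empty set $X$. Membership, hulls, intersections, images and preimages are computable in polynomial time with Hermite normal forms [14].

For a subgroup $D\subseteq\mathbb Z^d$, let $\mathrm{vol}(D)\ge1$ be its covolume in its real span, with $\mathrm{vol}(0)=1$. Its Hermite basis has size $O(1+\log \mathrm{vol}(D))$. As in [13, 10], a hull cannot grow many times.

**Lemma 1.** *A strictly increasing chain of hulls of points of size at most $\ell$ has length $O(\ell)$.*

*Proof.* By Hadamard's inequality, each period group has covolume $2^{O(\ell)}$. A strict inclusion raises the rank or at least halves the covolume. ∎

The group $G=(\mathbb Z/M)^d$ is the product of its $p$-components $G_p$. Accordingly, a point $x$ has components $x_p$, and a module $\rho$ is the product of modules $\rho_p\subseteq G_p$. Every subgroup of $G_p$ is generated by $d$ elements. We also need a standard fact about generators.

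**Lemma 2.** *Let $\Gamma$ be a finite abelian $p$-group generated by $r$ elements. Every generating set of $\Gamma$ has a generating subset of at most $r$ elements. If $v\in\Gamma\setminus p\Gamma$, then $\Gamma/\langle v\rangle$ is generated by $r-1$ elements.*

*Proof.* A set generates $\Gamma$ exactly when it spans the vector space $\Gamma/p\Gamma$. ∎

### 1.3 Union of affine modules

Let $U\subseteq\mathbb Z^d$ be a union of at most $k$ modules $\rho_i=a_i+H_i$. Put
$$n=dk+1,\quad Q=n!,\quad K=Q^{n+d^2},\quad K'=Q^{\lceil\log(2K^d)\rceil},\quad M=K^kK'.$$
These numbers have $\mathrm{poly}(k)$ bits, and the prime factors of $M$ are the primes up to $n$.

For a subgroup $D=\langle v_1,\dots,v_d\rangle$, let $U_D$ be the union of those $\rho_i$ with $D\subseteq H_i$. We say that $\mathrm{Test}(y,D)$ holds if $U$ contains all the points
$$y+Q^e(jv_1+j^2v_2+\dots+j^dv_d),\qquad 0\le e,j<n.$$
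These $n^2$ membership queries decide membership in $U_D$ up to a factor $K$.

**Lemma 3.** *If $y\in U_D$, then $\mathrm{Test}(y,D)$ holds. If $\mathrm{Test}(y,D)$ holds, then $y\in U_{KD}$.*

*Proof.* The first claim is immediate. For the second, some $\rho_i$ contains the points of more than $dn$ pairs $(e,j)$. Among these pairs, $d+1$ have the same $e$, and two have the same $j$.

The differences of the $d+1$ points lie in $H_i$. Their coefficient matrix with respect to $Q^ev_1,\dots,Q^ev_d$ has a Vandermonde determinant, which divides $Q^{d^2}$. Hence $KD\subseteq H_i$.

The two points with the same $j$ are $y+u$ and $y+Q^fu$ for some $u\in D$ and $f\ge1$. Thus $H_i$ contains both $(Q^f-1)u$ and $Ku$. The two multipliers are coprime, so $u\in H_i$ and $y\in\rho_i$. ∎

Around any positive point, the test isolates a part of $U$ that can be described modulo $M$.

**Proposition 4.** *Let $x\in U$ and a finite set $X\subseteq\mathbb Z^d$ be given, all points having size at most $\ell$. In time $\mathrm{poly}(k,\ell,|X|)$, using membership queries, one can find an affine map $\lambda:\mathbb Z^d\to\mathbb Z^d$ and polynomial-time membership procedures for sets $R_0,\dots,R_{k-1}\subseteq U\cap\lambda(\mathbb Z^d)$. For some $j$, and some $i$ with $x\in\rho_i$:*

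1. *$R_j$ contains $\mathrm{hull}(\{x\}\cup(X\cap\rho_i))$;*
2. *$\lambda^{-1}(R_j)$ is a union of at most $k$ modules whose period groups contain $M\mathbb Z^d$.*

*Proof.* Start with $D=0$. While there is $v\in X-x$ such that $K'v\notin D$ and $\mathrm{Test}(x,D+\langle v\rangle)$ holds, replace $D$ by $K(D+\langle v\rangle)$. By Lemma 3, we always have $x\in U_D$.

We first bound the time. At most $d$ steps raise the rank, and each multiplies $\mathrm{vol}(D)$ by at most $K^d\|v\|$. In any other step, $v$ has finite order $o$ modulo $D$, and $o\nmid K'$. Let $\iota\le\mathrm{vol}(D)$ be the index of $D$ in the group of integer points of its span. The step multiplies both $\iota$ and $\mathrm{vol}(D)$ by $K^{\mathrm{rank}\,D}/o$. There are two cases.

- If $o$ has a prime factor above $n$, then $\iota$ loses such a factor. No such factor is gained while the rank stays the same.
- Otherwise $o\nmid K'$ forces $o\ge2K^d$, and the covolume is at least halved.

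If a rank is first reached with covolume $\nu$, the first case therefore occurs at most $\log\nu$ times at that rank. The covolume stays at most $\nu K^{d\log\nu}$, and the logarithm of this number bounds the occurrences of the second case. Since $d$ is fixed, the loop takes polynomial time.

For the final $D$, let $L=\{u\in\mathbb Z^d:K'u\in D\}$, let $\lambda$ be an affine map onto $x+L$, and put
$$R_j=\{y\in x+L:\mathrm{Test}(y,K^jD)\text{ holds}\}.$$
Choose $i$ with $x\in\rho_i$ and $D\subseteq H_i$. For $x'\in X\cap\rho_i$, the vector $v=x'-x$ passes the test in the loop, so $v\in L$ because the loop has stopped. Every $R_j$ contains the module $\rho_i\cap(x+L)$, which proves (1).

The sets $\{i':K^jD\subseteq H_{i'}\}$, for $j=0,\dots,k$, are non-empty and increasing. Hence those for $j$ and $j+1$ coincide for some $j<k$. For this $j$, Lemma 3 gives $R_j=U_{K^jD}\cap(x+L)$. Since $ML\subseteq K^jD$, claim (2) follows. ∎

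## 2 Unions of affine modules in a finite group

In this section, $U$ is a union of at most $k$ modules $\rho_i=a_i+H_i$ of $G=(\mathbb Z/M)^d$, and all procedures may use membership queries. Since $k$ is only an upper bound, we assume it exceeds a suitable constant. "Prime" means a prime up to $n$, unless stated otherwise. Put
$$\Lambda=\lceil\log|G|\rceil,\qquad m=\lceil\sqrt{k/\ln k}\,\rceil,\qquad P=\lceil k/m\rceil,\qquad t=\lceil\sqrt m\,\rceil .$$
Then $\Lambda=\mathrm{poly}(k)$ and $P\ge\sqrt k$. A prime is *small* if it is at most $P$, and *large* otherwise. By Chebyshev's estimate there are $O(m)$ small primes. A set of large primes with sum $O(k)$ also has $O(m)$ elements.

For modules $T\subseteq E$, the *support* $\mathrm{supp}_E(T)$ is the set of large primes $p$ with $T_p\ne E_p$.

### 2.1 Envelopes

Given $X\subseteq U$, a module $E$ is an *envelope of $\rho_i$ for $X$* if
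$$\varnothing\ne X\cap\rho_i\subseteq E\qquad\text{and}\qquad|\mathrm{supp}_E(\rho_i\cap E)|\le5dm.$$
A short random walk inside $U$ has a fair chance of producing an envelope.

**Proposition 5.** *Given $x\in X\subseteq U$, one can compute in time $\mathrm{poly}(k,|X|)$ a list of modules that, with probability at least $k^{-4}$, contains an envelope for $X$ of some $\rho_i$ containing $x$.*

*Proof.* For $y\in U$ and a large prime $p$, call $w\in G_p$ *available* if $w=(x'-x)_p$ for some $x'\in X$, and $y+cw\in U$ for $c=1,\dots,p-1$. Let $S_p(y)$ be the subgroup generated by the available elements. By Lemma 2, we can choose $d$ available generators for it, allowing repetitions. Put $S_p(y)=G_p$ for small $p$, and let $E(y)=x+\prod_pS_p(y)$.

Start at $y_0=x$ and make $r=\lceil n\ln k/m\rceil$ steps. In each step, choose $p$ uniformly from $\{1,\dots,n\}$, and stay in place unless $p$ is a large prime. If it is, choose one of the $d$ generators $w$ and a number $c\in\{1,\dots,p-1\}$ uniformly, and move from $y$ to $y+cw\in U$. Output $E(y_0),\dots,E(y_r)$.

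Suppose that $y\notin\rho_i$. A step can enter $\rho_i$ for at most one prime $p$. For a given $w$, it can do so for at most one $c$, since two values would imply $w\in H_i$ and hence $y\in\rho_i$. A step thus enters some new module with probability at most $k/(nP)\le m/n$. With probability at least $(1-m/n)^r\ge k^{-3}$ this never happens, and then some $\rho_i$ contains the whole walk.

Now suppose that $x,y\in\rho_i$. All components at large primes of $x'-x$, for $x'\in X\cap\rho_i$, are available. Hence $X\cap\rho_i\subseteq E(y)$. If $E(y)$ is not an envelope of $\rho_i$, then more than $5dm$ primes have a chosen generator outside $H_i$. The next step then leaves $\rho_i$ with probability at least $5m/n$.

The probability that some $\rho_i$ contains the whole walk and has no envelope in the list is therefore at most $k(1-5m/n)^r\le k^{-4}$. Finally, $k^{-3}-k^{-4}\ge k^{-4}$. ∎

### 2.2 Frames

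An envelope is too large at only $O(m)$ primes, but we do not know which ones. We now find a set of $O(m)$ primes that accounts for all known negative points.

Fix a module $E$, a point $x\in E$ and a set $Z\subseteq G\setminus U$. We call the non-empty modules $\rho_i\cap E$ *terms*, and take supports in $E$. All points constructed below lie in $E$.

For each large prime $p$, choose generators $w_1,\dots,w_d$ of the period group of $E_p$. A *digit* $c\in\{0,\dots,p-1\}$ has the *value*
$$x_p+cw_1+c^2w_2+\dots+c^dw_d\in E_p .$$
If $p\in\mathrm{supp}(T)$, then $T_p$ contains the values of at most $d$ digits. Indeed, $T_p-x_p$ lies in a fibre of a non-zero homomorphism $\varphi$ from $E_p-x_p$ to $\mathbb F_p$, and $\sum_r\varphi(w_r)c^r$ is a non-constant polynomial in $c$.

A *draw at $p$* is the value of a digit chosen uniformly from a set of at least $p/2$ digits. A sequence of draws at distinct primes is *$C$-generic* if every term whose components contain all the drawn values has at most $C$ of these primes in its support. Draws are usually generic, even when they are chosen adaptively.

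**Lemma 6.** *Suppose that the prime and digit set of each draw, and whether it belongs to the sequence, are determined before the draw is made. Then the sequence fails to be $C$-generic with probability at most $k(2d/\sqrt k)^{C+1}$.*

*Proof.* Fix a term $T$ and consider the first $C+1$ draws of the sequence in its support. Given the past, each lies in the corresponding component of $T$ with probability at most $2d/P$. Sum over the terms. ∎

For a set of primes $\Phi$, let $(z_\Phi,g)$ denote the point that agrees with $z$ on $\Phi$ and with $g$ elsewhere. The next procedure enlarges $\Phi$ until it separates $x$ from $Z$ or finds a generic negative point.

> **Algorithm 1: Separate$(\Phi)$.** The input $\Phi$ contains all small primes. Initially all digits are allowed. Repeat:
>
> 1. Draw $g_p$ from the allowed digits at each $p\notin\Phi$.
> 2. If $(x_\Phi,g)\notin U$, return this point.
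> 3. Choose $z\in Z\cap E$ with $(z_\Phi,g)\in U$. If there is none, return the set $\Phi$. The next steps modify a copy of $z$.
> 4. While some $p\notin\Phi$ that has not yet been redrawn has at least $p/2$ digits whose values, substituted for $z_p$, keep $z$ outside $U$, redraw $z_p$ from these digits. If some primes outside $\Phi$ were never redrawn, add all of them to $\Phi$ and go to step 1.
> 5. Replace $z_p$ by $g_p$, for $p\notin\Phi$ in increasing order, until $z$ enters $U$. At the last prime $p$ changed, disallow the digit drawn for $g_p$. If fewer than $p/2$ digits remain allowed, add $p$ to $\Phi$.

Every iteration except the last disallows a digit or enlarges $\Phi$, so there are at most $n^2$ iterations. Each iteration has $n+1$ *mixed sequences*: for $h=0,\dots,n$, take the draws of step 1 at primes $p\le h$ and those of step 4 at primes $p>h$. Lemma 6 applies to each of them. When they are generic, the procedure adds few primes.

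**Lemma 7.** *Suppose that all mixed sequences in a call with input $\Phi_{\rm in}$ are $C$-generic, where $C$ is a constant. Then the call adds $O(m)$ primes to $\Phi$. Moreover:*

1. *If it returns a set $\Phi$, there is a term $T$ with $|\mathrm{supp}(T)\setminus\Phi|\le C$ such that $\sigma=\prod_{p\in\Phi}T_p\times\prod_{p\notin\Phi}E_p$ contains $x$ and is disjoint from $Z$.*
2. *If it returns a point $u$, then $u\notin U$ and $u$ agrees with $x$ on $\Phi_{\rm in}$. If a term $T$ has $u_p\in T_p$ for all $p\notin\Phi_{\rm in}$, then $x_p\notin T_p$ for at most $C$ primes $p\notin\Phi_{\rm in}$.*

*Proof.* Consider a prime $p$ added in step 4, and the point $z\notin U$ at the end of that step. More than $p/2$ substitutions at $p$ move $z$ into $U$. A term that contains one of the resulting points excludes $z$ at $p$ and at no other prime. It has $p$ in its support, so it accounts for at most $d$ digits. There are thus at least $p/(2d)$ such terms, and we charge each of them once.

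A charged term contains all the redrawn values. After this step, it therefore has at most $C$ support primes outside $\Phi$. Every later charge to it moves one of these into $\Phi$. There are at most $(C+1)k$ charges in all, so the primes added in step 4 have sum $O(k)$.

In step 5, let $T$ be a term containing the first point in $U$. Then $p\in\mathrm{supp}(T)\setminus\Phi$ and $g_p\in T_p$. By genericity, $|\mathrm{supp}(T)\setminus\Phi|\le C$. Since $\Phi$ only grows, $T$ accounts for at most $dC$ disallowed digits during the call. The primes added in step 5 thus have sum at most $2dCk$. All added primes are large, so there are $O(m)$ of them.

For (1), take a term $T$ containing $(x_\Phi,g)$. Genericity bounds its support outside $\Phi$, and $x\in\sigma$. A point $z\in Z\cap\sigma$ would give $(z_\Phi,g)\in T$, contrary to step 3.

For (2), the first sentence is clear from step 2. A prime $p\notin\Phi_{\rm in}$ with $x_p\notin T_p$ lies in $\mathrm{supp}(T)$ and outside the final $\Phi$. The term $T$ contains all the values $g_p$, so there are at most $C$ such primes. ∎

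The next procedure looks for a suitable input to Separate. It uses a constant $C_1$, chosen below, and keeps its own allowed digits, independently of those inside the calls.

> **Algorithm 2: Frame$(E,x,Z)$.** Initially $\Phi_0$ is the set of small primes and all digits are allowed. Repeat the following round:
>
> 1. Make $k^{11d}$ independent trials. A trial starts with $y=x$, selects each $p\notin\Phi_0$ independently with probability $(\ln k)/m$, and draws $y_p$ from the allowed digits at each selected prime. It is discarded if now $y\notin U$. Otherwise, while there is an undrawn $p\notin\Phi_0$ at which every allowed digit keeps $y$ in $U$, it draws $y_p$ from the allowed digits. Let $\Psi\supseteq\Phi_0$ be the set of all undrawn primes.
> 2. Keep a trial $(y,\Psi)$ with $|\Psi|$ smallest. For each set $\Sigma$ of at most $C_1$ primes outside $\Psi$, call Separate$(\Psi\cup\Sigma)$. If a call returns a set $\Phi$, return $(E,\Phi)$.
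> 3. Choose $\Sigma$ whose call returned a point $u$ with $(y_\Sigma,u)\in U$. Change $u_p$ to $y_p$, for $p\in\Sigma$ in turn, until $u$ enters $U$. At the last prime $p$ changed, disallow the digit drawn for $y_p$. If fewer than $p/2$ digits remain allowed, add $p$ to $\Phi_0$.
>
> If a required choice is impossible, give up.

There are at most $n^2$ rounds, so the time is $\mathrm{poly}(k,|Z|)$. When $E$ is an envelope, the procedure describes a module through $x$ that avoids $Z$ and is almost a term.

**Proposition 8.** *There are constants $C_1,C_2,C_3$ with the following property. Suppose that $x$ lies in a term $T^*$ with $|\mathrm{supp}(T^*)|\le5dm$. With probability at least $1/2$, Algorithm 2 returns $(E,\Phi)$ with $|\Phi|\le C_3m$, and there is a module $\sigma$ such that:*

1. *$x\in\sigma$ and $\sigma\cap Z=\varnothing$;*
2. *$\sigma_p=E_p$ for all $p\notin\Phi$;*
3. *$\sigma$ is obtained from a term by replacing at most $C_2$ components with those of $E$.*

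*Proof.* There are at most $n^2k^{11d}$ trials. By Lemma 6, we can choose $C_1$ so that, with probability at least $0.9$, the draws of every trial are $C_1$-generic. With $C_1$ fixed, there are $\mathrm{poly}(k)$ mixed sequences. Choose $C_2$ so that, with probability at least $0.9$, all of them are $C_2$-generic.

Call a term *long* if at least $2(C_1+1)m$ primes of its support lie outside $\Phi_0\cup\mathrm{supp}(T^*)$. Call a trial *lucky* if it selects no prime of $\mathrm{supp}(T^*)$, and selects more than $C_1$ support primes of every long term. The first condition has probability at least $(1-(\ln k)/m)^{5dm}\ge k^{-10d}$.

For the second condition, take $C_1+1$ disjoint groups of $2m$ such primes from each long term. Given the first condition, each group is missed with probability at most $k^{-2}$. A trial is thus lucky with probability at least $k^{-10d}/2$. With probability at least $0.9$, every round has a lucky trial. We assume from now on that this and both genericity events hold.

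*The set $\Psi\setminus\Phi_0$ is small.* A lucky trial is not discarded, because its initial draws stay in $T^*$. Its final point lies in a term $T$, which is not long by genericity. Every prime of $\Psi\setminus\Phi_0$ lies in $\mathrm{supp}(T)$, since otherwise the trial would have continued. Hence $|\Psi\setminus\Phi_0|=O(m)$ for this trial, and also for the trial that is kept.

*The procedure does not give up.* Let $T$ be a term containing the kept point $y$, and put $\Sigma=\mathrm{supp}(T)\setminus\Psi$. By genericity, $|\Sigma|\le C_1$. If the call for $\Sigma$ returns a point $u$, then $u$, $x$ and $y$ agree on $\Psi$. Thus $(y_\Sigma,u)\in T$, and step 3 is possible.

*The set $\Phi_0$ is small.* In step 3, let $T$ be a term containing the first point in $U$. The last change replaced $x_p$ by $y_p$, so $x_p\notin T_p$ and $y_p\in T_p$. This point agrees with $x$ on $\Psi$ and with the returned point outside $\Sigma$. By Lemma 7(2), $T$ excludes $x$ at no more than $C_1+C_2$ primes. This set of primes depends only on $T$ and $x$, so $T$ accounts for at most $d(C_1+C_2)$ disallowed digits over all rounds. The primes added to $\Phi_0$ have sum $O(k)$, and $|\Phi_0|=O(m)$.

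Some call therefore returns a set $\Phi$, and its input has $O(m)$ primes. Lemma 7 gives $|\Phi|=O(m)$ and the module $\sigma$. ∎

A *frame* is a pair $(E,\Phi)$ with $|\Phi|\le C_3m$. A module satisfying (2) *matches* the frame. A module satisfying (3) is a *relaxation in $E$*. There are at most $k(n+1)^{C_2}$ relaxations in a given $E$. They need not be contained in $U$; we will use only that there are few of them.

### 2.3 Hulls of few points

It remains to determine the components at the $O(m)$ primes of a frame. We show that, in a long sequence, some point is captured at all these primes by only $O(\sqrt m)$ earlier points. Put
$$V=k^2(\Lambda+1)(n+1)^{C_2},\qquad R=t\lceil\log(\Lambda+1)\rceil,\qquad N=V(2^{dR}B+1),$$
where $B$ is the least power of two with $B\ge4\Lambda$. Then $V,B=\mathrm{poly}(k)$ and $N=k^{O(t)}$.

We cannot afford all sets of $O(t)$ indices from $\{1,\dots,N\}$, so we restrict them. A *pool* is a set
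$$\{u+((a+bi)\bmod q):0\le i<\Pi\},\qquad 0\le u,a,b\le2N,\quad1\le q\le2N.$$
A non-empty set of indices is *admissible* if it has at most $C_4t$ elements and lies in a union of $d+2$ pools. Here $\Pi=\mathrm{poly}(k)$ and the constant $C_4$ are chosen large enough for the next proof. There are $k^{O(t)}$ admissible sets, and they can be listed in time $k^{O(t)}$.

**Proposition 9.** *Let $x_1,\dots,x_N\in G$, let $I\subseteq\{1,\dots,N\}$ have at least $N/V$ elements, and let $\Phi$ be a set of at most $C_3m$ primes. There are $j\in I$ and an admissible $S\subseteq I$ with $\max S<j$ such that*
$$(x_j)_p\in\mathrm{hull}(\{x_i:i\in S\})_p\qquad\text{for all }p\in\Phi.$$

*Proof.* Let $i_0=\min I$, and translate so that $x_{i_0}=0$. The *spread* of a set $Y$ of indices is $(\max Y-\min Y+1)/|Y|$. If $Y$ is cut into consecutive blocks of equal cardinality, their average spread is at most that of $Y$.

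For $r=0,\dots,d$, we construct $S\subseteq I$ containing $i_0$, a set $Y\subseteq I$ lying after $S$, and subgroups $L_p\supseteq J_p:=\langle(x_i)_p:i\in S\rangle$ for $p\in\Phi$. Let $f(j)$ be the number of $p\in\Phi$ with $(x_j)_p\notin L_p$. We maintain the following properties.

- (a) $S$ has at most $1+rt$ elements and lies in $r+1$ pools.
- (b) Each $L_p/J_p$ is generated by $d-r$ elements.
- (c) $|Y|$ is a power of two and is at least $2^{(d-r)R}B$. The spread of $Y$ is $O(V)$, and the mean of $f$ on $Y$ is $O(t)$.

For $r=0$, take $S=\{i_0\}$ and $L_p=G_p$, and let $Y$ consist of the next $2^{dR}B$ elements of $I$. We now pass from $r$ to $r+1$.

*Choosing a block.* If $(x_j)_p\in L_p$, define the *level* $h_p(j)$ as the largest $e\le\Lambda$ with $(x_j)_p\in p^eL_p+J_p$. Otherwise put $h_p(j)=\Lambda$.

Choose $e$ uniformly from $\{0,\dots,R-1\}$, cut $Y$ into $2^e$ equal consecutive blocks, and choose one uniformly. Let $Y^-$ and $Y^+$ be its left and right halves. Let $\eta_p\ge0$ be the entropy of $h_p$ on the block, minus the mean of its entropies on the two halves. The sum over $e$ telescopes, so
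$$\mathbb E\,\eta_p\le\frac{\log(\Lambda+1)}R\le\frac1t .$$
By Markov's inequality, some block has $\sum_p\eta_p=O(t)$, spread $O(V)$, and mean of $f$ equal to $O(t)$. Fix this block. The last two bounds hold for its halves as well.

A level with frequency $u$ in $Y^-$ and $v$ in $Y^+$ contributes $\frac{u+v}2\bigl(1-H_2(\frac u{u+v})\bigr)$ to $\eta_p$, where $H_2$ is the binary entropy. This is non-negative, and it is at least $v/11$ when $v>3u$. Hence, for every $\theta$,
$$\Pr_{j\in Y^+}[h_p(j)<\theta]\le3\Pr_{j\in Y^-}[h_p(j)<\theta]+11\eta_p.\tag{1}$$

*Choosing points.* By Bertrand's postulate, $Y^-$ lies in an interval $[u,u+q)$ in which it has density $\alpha=\Omega(1/V)$, with $q\le2N$ a prime number (possibly above $n$). We claim that there is a multiset $A$ of elements of $Y^-$, contained in one pool, on which every event $h_p<\theta$ has the same frequency as on $Y^-$ up to $1/t$.

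If $q\le\Pi$, take $A=Y^-$. Otherwise choose $a,b$ uniformly modulo $q$. The $\Pi$ entries of the pool are then uniform in the interval and pairwise independent. By Chebyshev's inequality, for a large enough $\Pi=\mathrm{poly}(k)$, some choice estimates the densities of $Y^-$ and of all the sets $\{j\in Y^-:h_p(j)<\theta\}$ up to $\alpha/(4t)$. The entries lying in $Y^-$ form the required $A$.

Take $t$ independent samples from $A$, and let $\theta_p$ be their least level at $p$. By symmetry, a further sample has level below $\theta_p$ with probability at most $1/(t+1)$. We can therefore fix the samples so that
$$\sum_{p\in\Phi}\Pr_{j\in Y^-}[h_p(j)<\theta_p]\le2|\Phi|/t=O(t).\tag{2}$$

*Updating.* Add the samples to $S$, which enlarges $J_p$ to $J'_p$. Replace $Y$ by $Y^+$, and put $L'_p=p^{\theta_p}L_p+J'_p$. Property (a) is clear. A component outside $L'_p$ either was outside $L_p$ or has level below $\theta_p$, so (1) and (2) give (c).

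The group $L'_p/J'_p$ is a quotient of $\Gamma=p^{\theta_p}(L_p/J_p)$. If $\theta_p=\Lambda$, then $\Gamma=0$. Otherwise a sample of level $\theta_p$ gives an element of $\Gamma\setminus p\Gamma$ that vanishes in the quotient. Lemma 2 gives (b).

*The last step.* For $r=d$ we have $L_p=J_p$. Cut $Y$ into consecutive blocks of $B$ elements, and choose one with spread $O(V)$ and mean of $f$ equal to $O(t)$. It lies in an interval of length $O(VB)\le\Pi$, hence in one pool.

At most $\Lambda\le B/4$ points of this block lie outside the subgroup generated by their predecessors in the block, since each such point at least doubles that subgroup. So some $x_j$ lies in this subgroup and has $f(j)=O(t)$. For each of the $f(j)$ exceptional primes, Lemma 2 provides at most $d$ predecessors whose $p$-components generate a subgroup containing $(x_j)_p$. Add their indices to $S$. The resulting set is admissible and has the required property. ∎

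## 3 Learning algorithm

We first learn in the finite group $G$. Copies of that learner are then combined to learn in $\mathbb Z^d$.

### 3.1 Learning in the finite group

#### 3.1.1 Algorithm description

The learner stores the positive counterexamples $X$, the negative counterexamples $Z$, a list $\mathcal E$ of modules, and a list $\mathcal F$ of frames. All are initially empty, and items are only appended. It works in *epochs*, each of which collects $N$ positive counterexamples $x_1,\dots,x_N$. A frame $(E,\Phi)$ and an admissible set $S$ define the *candidate*
$$\prod_{p\in\Phi}\mathrm{hull}(\{x_i:i\in S\})_p\times\prod_{p\notin\Phi}E_p .$$

> **Algorithm 3: One epoch.**
>
> 1. For $j=1,\dots,N$, form the candidates for all frames in $\mathcal F$ and all admissible $S\subseteq\{1,\dots,j-1\}$. Ask an equivalence query on the union of those that are disjoint from $Z$. After a negative counterexample, add it to $Z$ and ask again. Call the first positive counterexample $x_j$ and add it to $X$.
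> 2. For each $x_j$, run the procedure of Proposition 5 with the current $X$ a total of $k^4\lceil\ln4N\rceil$ times. Append the results to $\mathcal E$.
> 3. For each $x_j$ and each $E\in\mathcal E$ containing it, run Frame$(E,x_j,Z)$ a total of $\lceil\log4N\rceil$ times. Append the frames obtained to $\mathcal F$.

#### 3.1.2 Algorithm correctness

An epoch usually produces a frame for a new relaxation, and only polynomially many relaxations are relevant.

**Proposition 10.** *For $0<\delta\le1/2$, with probability at least $1-\delta$, repeating Algorithm 3 learns a union of at most $k$ modules of $G$ in time $k^{O(t)}\mathrm{poly}(\log(1/\delta))$.*

*Proof.* Each negative counterexample removes a candidate. The lengths of $\mathcal E$ and $\mathcal F$ are bounded independently of $|Z|$. Hence the first $e$ epochs take time $k^{O(t)}\mathrm{poly}(e)$, and it suffices to bound the number of epochs.

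After step 2, let $E_i$ be the earliest member of $\mathcal E$ that is an envelope of $\rho_i$ for the current $X$, if there is one. Being an envelope depends on $X$ only through $\mathrm{hull}(X\cap\rho_i)$, which takes at most $\Lambda+1$ values. Thus $E_i$ also takes at most $\Lambda+1$ values during the run. Let $\mathcal V$ be the set of all relaxations in all the modules that ever serve as some $E_i$. Then $|\mathcal V|\le V$.

Apply Proposition 5 to each $x_j$, and then Proposition 8 to an $E_i$ with $x_j\in\rho_i$. Whatever the past, a completed epoch has the following property with probability at least $1/2$: each $x_j$ lies in a module $\sigma_j\in\mathcal V$ that is disjoint from $Z$ and matches a frame in $\mathcal F$, both taken at the end of the epoch. Call such an epoch *successful*.

We claim that, in a successful epoch, some $\sigma_j$ matched no frame at the start of the epoch. Suppose otherwise. Some $\sigma$ equals $\sigma_j$ for all $j$ in a set $I$ of at least $N/V$ indices, and it matches an old frame $(E,\Phi)$. Take $j$ and $S$ from Proposition 9.

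The candidate defined by $(E,\Phi)$ and $S$ contains $x_j$. It is contained in $\sigma$, so it was disjoint from $Z$ throughout the epoch. It was therefore part of the hypothesis to which $x_j$ was a positive counterexample. This is a contradiction.

Each successful epoch thus matches a member of $\mathcal V$ for the first time, so there are at most $V$ of them. By a Chernoff bound, with probability at least $1-\delta$ there are $O(V+\log(1/\delta))$ epochs. ∎

### 3.2 Learning a union of affine modules

#### 3.2.1 Algorithm description

We return to $U\subseteq\mathbb Z^d$ and first suppose that $k$ is known. The learner keeps a list of positive points, called *seeds*, and some running *copies* of the finite learner.

A copy is attached to a map $\lambda$ and a set $R_j$ from Proposition 4. Its membership query on $u\in\{0,\dots,M-1\}^d$ is answered by testing whether $\lambda(u)\in R_j$. Its hypotheses are lifted to $\mathbb Z^d$ and mapped by $\lambda$. A copy created for the $r$th seed is discarded if it exceeds the time bound of Proposition 10 for $\delta=2^{-r-2}$.

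> **Algorithm 4: Learning a union $U\subseteq\mathbb Z^d$.** Repeat:
>
> 1. Run each copy until it waits for the answer to an equivalence query or is discarded. Ask an equivalence query on the union of the pending hypotheses, and let $y$ be the counterexample.
> 2. If $y$ is negative, choose a copy whose hypothesis contains $y$. Give it a preimage of $y$ in its own hypothesis.
> 3. If $y$ is positive and lies in the set $R_j$ of a running copy, give that copy any preimage of $y$.
> 4. If neither case applies, make $y$ a seed. Apply Proposition 4 to $y$ and the earlier seeds, and start a copy for each of $R_0,\dots,R_{k-1}$.

#### 3.2.2 Algorithm correctness

Every seed enlarges a hull inside one module of the target, so few copies are ever started. This gives the main result.

**Theorem 11.** *Fix $d\ge1$. There is a randomized algorithm with equivalence and membership queries, whose hypotheses are finite unions of modules, with the following property. For every union of at most $k\geq2$ modules of $\mathbb Z^d$ and every teacher, with probability at least $3/4$ it learns the union exactly in time*
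$$\exp\bigl(O((k\log^3k)^{1/4})\bigr)\cdot\mathrm{poly}(\ell).$$
*The algorithm need not know $k$.*

*Proof.* Suppose first that $k$ is known. For each seed, fix $i$ and $j$ as in Proposition 4. Assign the seed to $\rho_i$, and call its $j$th copy *good*. A good copy has a union of at most $k$ modules of $G$ as its target. Since $R_j\subseteq U$, all counterexamples that it receives are valid. By Proposition 10, no good copy is ever discarded, except with probability $\sum_{r\ge1}2^{-r-2}=1/4$.

Assume that none is discarded. By Proposition 4(1), a new seed assigned to $\rho_i$ lies outside the hull of the earlier seeds assigned to $\rho_i$. Increasing chains of modules are finite, so there are finitely many seeds. By Lemma 1, there are $O(k\ell)$ of them at every moment.

Each counterexample creates a seed or consumes part of the time allowed to a copy. The total time is therefore $k^{O(t)}\mathrm{poly}(\ell)$, and $t\log k=O((k\log^3k)^{1/4})$.

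If $k$ is unknown, start with a constant guess. Restart with twice the guess whenever the number of seeds exceeds the bound just proved for that guess. The time bounds of Proposition 4 and of the copies also hold when the guess is too small. With probability at least $3/4$, the process ends no later than the first guess that is at least $k$. ∎

In particular, the algorithm is efficient well beyond a logarithmic number of modules.

**Corollary 12.** *In fixed dimension, unions of size $s$ with $O(\log^4s/(\log\log s)^3)$ modules are exactly learnable with equivalence and membership queries in randomized time $\mathrm{poly}(s,\ell)$.*

## 4 Hardness of learning a union of affine modules

We construct a set $F$ that is not a union of few modules, and a small random union $U\supseteq F$ that rarely contains any given point outside $F$. A teacher can then answer as if $F$ were the target. The parameters in this section are independent of those above.

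We use a theorem of Gallager [9, Chapter 2]. There is $\beta>0$ such that, for every sufficiently large multiple $\nu$ of $6$, some binary linear code of length $\nu$ is defined by $\nu/2$ parity checks on six coordinates each and has minimum distance at least $\beta\nu$.

### 4.1 Unions in one dimension

Let $h$ be a large multiple of $3$, and put $b=2^h$, $a=bh$ and $\nu=ab$. Fix such a code of length $\nu$. For $i=1,\dots,a$, introduce Boolean variables $\xi_{i,u}$ for $u\in\{0,1\}^h$, and an $h$-bit pointer $\pi_i$. An assignment determines a word $c$ of length $\nu$ by
$$c_{i,u}=\xi_{i,u}\oplus[\pi_i=u].$$
The assignment is *plain* if $c=0$, and *forbidden* if $c$ is a non-zero codeword. There are $b^a$ plain assignments, one for each choice of pointers.

There are at most $2\nu$ Boolean variables. Associate distinct primes with them, taken from the first $2\nu$ primes, and let $M$ be their product. An integer *encodes* an assignment if its residues modulo these primes are the corresponding bits. By the Chinese remainder theorem, a consistent conjunction of literals defines one module. Let $F$ be the set of integers that do not encode a forbidden assignment.

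Even on a bounded interval, $F$ has no short representation.

**Lemma 13.** *A union of modules that agrees with $F$ on $[0,M^3)$ has at least $(4/3)^{a/3}$ modules.*

*Proof.* The interval contains $b^aM^2$ integers that encode plain assignments. We show that a module $\rho$ of the union contains at most a fraction $(3/4)^{a/3}$ of them. If its period is $0$ or at least $M^2$, it has at most $M$ points in the interval, which suffices.

Otherwise the interval contains $M$ consecutive elements of $\rho$. Since $F$ has period $M$, it follows that $\sigma=\rho+M\mathbb Z\subseteq F$. The module $\sigma$ fixes the residues at some of the primes and leaves the others free. We may assume that it contains a plain assignment.

If more than $\nu/2$ of the variables $\xi$ were free, they would support a non-zero codeword. Flipping its coordinates would give a forbidden assignment in $\sigma$. Thus at least $\nu/2$ of these variables are fixed, and at least $a/3$ indices $i$ have at least $b/4$ fixed variables $\xi_{i,u}$. For each such $i$, at most $3b/4$ values of $\pi_i$ occur in plain assignments of $\sigma$. The bound follows. ∎

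Together with a random choice of target, this yields the lower bound.

**Theorem 14.** *There is $c>0$ such that the following holds for all large $k$, with $q=2^{c(k\log k)^{1/4}}$. Consider a randomized learner with equivalence, membership and subset queries whose hypotheses are unions of modules. There are a union $U\subseteq\mathbb Z$ of at most $k$ modules, of size $O(k\log k)$, and a teacher for $U$ such that, with probability at least $4/5$:*

*as long as the learner has made at most $q$ queries and each hypothesis has at most $q$ modules, every equivalence query is answered by a counterexample of size $O(k)$.*

*Proof.* Let $W$ be the set of integers that encode no assignment, or encode one whose word violates a parity check. Then $F$ consists of $W$ and the integers encoding plain assignments.

The integers encoding no assignment form a union of $O(\nu^2\log\nu)$ classes of prime modulus. A condition $c_{i,u}=\varepsilon$ is a disjunction of $h+1$ conjunctions: one for $\pi_i=u$, and one for each bit at which $\pi_i$ may differ from $u$. The violation of a check is therefore a disjunction of $O(h^6)$ conjunctions, each with $O(h)$ literals. Thus $W$ is a union of $O(b^4h^3)$ modules of total size $O(a^4)$.

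Define a random module by choosing $a$ of the variables $\xi$ uniformly and independently, and requiring them to be $0$. Let $U$ be the union of $W$ and $r=b^2(ah+3)$ independent modules of this kind. It also has $O(b^4h^3)$ modules and size $O(a^4)$. Choose $h$ as large as possible so that the bound on the number of modules is at most $k$. Then $a=\Theta((k\log k)^{1/4})$.

A plain assignment has exactly $a$ ones among the variables $\xi$. It satisfies one random module with probability $(1-1/b)^a\ge b^{-2}$. Hence
$$\Pr[F\not\subseteq U]\le b^ae^{-(ah+3)}\le e^{-3}.\tag{3}$$
A forbidden assignment has at least $\beta\nu-a\ge\beta\nu/2$ such ones. Hence, for every integer $z\notin F$,
$$\Pr[z\in U]\le r(1-\beta/2)^a=2^{-\Omega(a)}.\tag{4}$$

Fix the learner's coins, and run it against $F$ for as long as it respects the two bounds $q$. For $c$ small enough, Lemma 13 allows us to answer every equivalence query by the least counterexample in $[0,M^3)$. Its size is $O(\nu\log\nu)=O(k)$.

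Record a point outside $F$ for every negative membership answer, negative subset answer and negative counterexample, namely a point that witnesses the answer. At most $q$ points are recorded, and they do not depend on $U$. If $F\subseteq U$ and $U$ avoids these points, all the answers are also correct for $U$. By (3) and (4), this has probability at least $1-e^{-3}-q2^{-\Omega(a)}\ge4/5$ when $c$ is small enough.

Let the teacher for $U$ give the above counterexample whenever it exists and is valid, and any correct answer otherwise. Averaging over the coins yields a fixed $U$ as required. ∎

Thus no learner with these hypotheses succeeds with probability $1/2$ in time $2^{o((k\log k)^{1/4})}\mathrm{poly}(s,\ell)$. The proof applies in every dimension after placing $F$ and $U$ on a coordinate axis, since a module meets that axis in a module or not at all.

### 4.2 Learning with a known common element

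In one dimension, a known common element makes learning polynomial [10]. In the plane, the lower bound survives this assumption.

**Theorem 15.** *Theorem 14 also holds for unions of at most $k$ subgroups of $\mathbb Z^2$, with arbitrary unions of modules of $\mathbb Z^2$ as hypotheses.*

*Proof.* For a set $A\subseteq\mathbb Z$ of period $M$, put
$$\widehat A=\{(x,y):\gcd(y,M)>1\ \text{ or }\ (xy^{-1}\bmod M)\in A\}.$$
Every module $u+v\mathbb Z$ of the random target $U$ has $v\mid M$. So $\widehat U$ is the union of the corresponding subgroups $\{(x,y):x\equiv uy\pmod v\}$ and the at most $2\nu$ subgroups $\{(x,y):p\mid y\}$ for primes $p\mid M$. The number of modules and the size change by at most a constant factor.

The bounds (3) and (4) carry over to $\widehat F$ and $\widehat U$. A hypothesis meets the line $y=1$ in a union of no more modules, and $\widehat F$ coincides with $F$ on this line. Lemma 13 therefore supplies counterexamples in $[0,M^3)\times\{1\}$. The rest of the proof is unchanged. ∎

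## Conclusions

In fixed dimension, with unions of modules as hypotheses, randomized exact learning of a union of $k$ affine modules takes time $2^{\widetilde\Theta(k^{1/4})}$, up to a polynomial in the size of the counterexamples. Subset queries do not change the exponent. From dimension two on, a known common element does not change it either. Since $k\le s$ and the hard targets have size $O(k\log k)$, the complexity in terms of the target size $s$ is likewise $2^{\widetilde\Theta(s^{1/4})}$.

Several questions remain. The exponents in our two bounds differ by a factor $\sqrt{\log k}$. The algorithm is randomized, and the degree of its polynomial factor depends on $d$. The lower bound depends on the form of the hypotheses, so richer formulas of linear integer arithmetic might allow faster learning. It would also be interesting to know whether the exponent $1/4$ persists when the modules are intersected with polyhedra.
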